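# Optimality of ℓ₁/ℓ₂ among Symmetric Convex Relaxations: Thresholds for a Fixed Number of Jointly Sparse Gaussian Signals over Arbitrary Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous sparse recovery admits many convex relaxations. This paper shows that, for real noiseless signals with Gaussian coefficients, one symmetric relaxation has the best threshold on every dictionary.

Fix the number of signals, and consider any convex function of the coefficient matrix that is invariant under reordering the atoms and changing their signs. Suppose that it recovers coefficients supported on a random fraction of the atoms, with probability tending to one. Then the sum of the Euclidean row norms does so at every smaller fraction, with the same or any larger number of signals. When the competitor is a sum of row norms, the comparison is an explicit inequality, valid for any number of signals.

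The comparison also yields a limit that no dictionary can overcome. To recover $m\to\infty$ random atoms out of $N$ with probability tending to one, each of these relaxations needs signals of dimension at least $(1-o(1))(2m-m^2/N)$. At linear sparsity, this bound becomes sharp as the number of signals increases.

*Key words and phrases.* Convex relaxation, multiple measurement vectors, phase transition, simultaneous sparse approximation.

## 1. Introduction

This paper concerns the following question.

> *Several signals are built from the same few columns of a given matrix. Which convex function should one minimize to find their coefficients?*

Let $\Phi$ be the matrix, and let $S=\Phi C$ collect the signals, where $C$ has few nonzero rows. A convex relaxation estimates $C$ by solving

$$\min_B\ F(B)\qquad\text{subject to}\qquad \Phi B=S. \tag{RX}$$

The usual candidates for $F$ are the mixed norms $J_{1,q}$, which add up the $\ell_q$ norms of the rows. Tropp [Tro06] analyzed $J_{1,\infty}$ and left two matters open: how the relaxations compare with one another, and whether additional signals make recovery easier. The average-case answers known to us require a random dictionary or one with weakly correlated atoms.

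We answer both questions without any hypothesis on the dictionary. Throughout, the signals are real and noiseless, and the nonzero coefficients are independent standard Gaussian variables unless we say otherwise. A relaxation is *symmetric* if it ignores the order and the signs of the atoms. It need not be a norm or a sum over rows. The main results are these.

1. For a fixed number of signals and random supports of linear size, no symmetric relaxation has a higher threshold for near-certain recovery than $J_{1,2}$. The threshold of $J_{1,2}$ never falls when signals are added (Theorem 6.1).
2. For a fixed number of signals, near-certain recovery of $m\to\infty$ random atoms out of $N$ by a symmetric relaxation requires dimension $(1-o(1))(2m-m^2/N)$, however the dictionary is designed (Theorem 6.2).
3. If $\ell_1$ minimization succeeds with a margin on a large enough share of the sign patterns on a given support, then the failure probability of $J_{1,2}$ decays exponentially in the number of signals. No dimension enters the bound (Theorem 5.3).

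For sums of row norms, the first two results hold for any number of signals, with explicit constants.

The proofs rest on one observation. Multiplying the signals on the right by an orthogonal matrix preserves the null space condition and the law of the coefficients, and the average of a row norm over these rotations is Euclidean. Two obstacles remain. A relaxation may fail for some rotations, and these exceptions can defeat $J_{1,2}$ on a particular support (Example 5.4). Moreover, a general convex function couples the rows, so its rotational average need not resemble $J_{1,2}$.

**1.1. Outline.** Section 2 sets the notation. Section 3 describes the relaxations and the quantity that we use to compare them. Section 4 contains the lemmata. Section 5 treats a fixed set of atoms, and Section 6 treats a random set. Section 7 discusses the literature.

## 2. Notation

A *dictionary* is a real $d\times N$ matrix $\Phi$. Its columns $\varphi_\omega$, indexed by $\Omega$, are *atoms*. They need not be normalized.

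A *coefficient matrix* for $K$ signals is an element $B$ of $\mathbb R^{\Omega\times K}$, and its rows are written $b_\omega$. For $\Lambda\subset\Omega$, the submatrix $B_\Lambda$ consists of the rows in $\Lambda$, and we identify it with its extension by zero. The matrix $\mathbf e_\omega x$ has the vector $x$ in row $\omega$ and zeros elsewhere. A *null matrix* is a matrix $H$ with $\Phi H=0$. We write $|\cdot|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for the usual inner product.

A *Gaussian matrix on $\Lambda$* has independent standard normal entries in the rows of $\Lambda$ and zeros elsewhere. Its *direction matrix* $\Theta$ has rows $\theta_i=c_i/|c_i|$ for $i\in\Lambda$. A *Gaussian matrix on $m$ random atoms* is obtained by first drawing $\Lambda$ uniformly among the sets of size $m$.

The letter $\theta$ denotes a uniform unit vector, and $\sigma$ denotes a vector of independent uniform signs. Finally, $\|Z\|_{L_2}=(\mathbb EZ^2)^{1/2}$.

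## 3. Convex Relaxations

**3.1. Symmetric Relaxations.** A *symmetric relaxation* is a convex function $F:\mathbb R^{\Omega\times K}\to\mathbb R$ that is unchanged when rows are permuted or multiplied by $-1$. We say that $F$ *recovers* $C$ if $C$ is the unique solution of (RX) with $S=\Phi C$. Otherwise, $F$ *fails*. By convexity and sign invariance, setting rows to zero never increases $F$.

Every norm $\|\cdot\|_X$ on $\mathbb R^K$ gives the example

$$J_X(B)=\sum\nolimits_\omega\|b_\omega\|_X .$$

The class also contains the nuclear norm, sorted sums of row norms, and all sums and maxima of its members. A symmetric relaxation may be tailored to the dictionary and to the sparsity level.

**3.2. The Recovery Ratio.** Fix $\Lambda$. For a seminorm $\|\cdot\|_X$ on $\mathbb R^K$ and a matrix $G\in\mathbb R^{\Lambda\times K}$, let $\rho_X(G)$ be the least $t\ge0$ such that

$$\langle G,H_\Lambda\rangle\le t\sum\nolimits_{\omega\notin\Lambda}\|h_\omega\|_X\qquad\text{for every null matrix }H. \tag{3.1}$$

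Set $\rho_X(G)=\infty$ if there is no such $t$. The function $\rho_X$ is a seminorm, except that it may be infinite. For the Euclidean norm, with any number of columns, we write $\rho$. The *excess* of $\Lambda$ is

$$\operatorname{exc}_K(\Lambda)=\big\|(\rho(\Theta)-1)_+\big\|_{L_2},$$

where $\Theta$ has $K$ columns.

**Lemma 3.1.**

(a) *If $G$ has columns $g^{(k)}$, then $\max_k\rho(g^{(k)})\le\rho(G)\le\sum_k\rho(g^{(k)})$.*

(b) *The excess is finite if and only if the atoms in $\Lambda$ are linearly independent.*

(c) *If these atoms are independent, then $J_{1,2}$ recovers $C$ when $\rho(\Theta)<1$, and it fails when $\rho(\Theta)>1$.*

*Proof.* For the lower bound in (a), use null matrices with one nonzero column. For the upper bound, apply (3.1) to each column.

If the atoms are independent, then $H_\Lambda$ is a linear function of the other rows of a null matrix, so $\rho(\Theta)$ is bounded. Otherwise, a null vector $h\ne0$ is supported on $\Lambda$. Then $\rho(\Theta)=\infty$ whenever $\sum_ih_i\theta_i\neq0$, an event of positive probability. This proves (b).

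The derivative of $J_{1,2}$ at $C$ in the direction $H$ is $\langle\Theta,H_\Lambda\rangle+\sum_{\omega\notin\Lambda}|h_\omega|$. By independence, the last sum is positive for every nonzero null matrix. This proves (c). ∎

A small excess therefore means that $J_{1,2}$ usually succeeds once the atoms outside $\Lambda$ are made slightly more expensive.

The ratio also covers the penalty method of [Tro06]. Suppose that the atoms in $\Lambda$ are independent, and project every atom onto their span. For the $\ell_\infty$ row norm, the ratio becomes $\max_{\omega\notin\Lambda}\|G^T\Phi_\Lambda^\dagger\varphi_\omega\|_1$, which is the quantity in the correlation condition [Tro06, Lemma 4.5].

## 4. Lemmata

**4.1. Random Signs.** We use three standard facts about sums in a seminormed space [LT91, Chapters 2 and 4].

- *Lévy's inequality.* For independent symmetric summands, the probability that some partial sum has norm above $u$ is at most twice the probability that the full sum does.
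- *Contraction.* If $|t_i|\le1$ and $f$ is convex and nondecreasing, then $\mathbb Ef(\|\sum t_i\sigma_ix_i\|)\le\mathbb Ef(\|\sum\sigma_ix_i\|)$.
- *Subgaussian tails.* There is an absolute $c_0>0$ such that $Z=\|\sum\sigma_ix_i\|$ satisfies $\mathbb E\exp(c_0Z^2/M^2)\le2$ whenever $\|Z\|_{L_2}\le M$.

The first lemma shows that rare failures are also mild. Its proof is the Kahane–Hoffmann-Jørgensen argument.

**Lemma 4.1.** *Let $Y=\sum_iY_i$ be a sum of independent symmetric random matrices such that each $\rho_X(Y_i)$ is nonrandom. Suppose that $\mathbb P\{\rho_X(Y)>t\}\le\varepsilon\le1/8$, where $t>0$. Then $\rho_X(Y_i)\le t$ for each $i$, and*

$$\mathbb P\{\rho_X(Y)>(2k+1)t\}\le\varepsilon(4\varepsilon)^k\quad(k\ge0),\qquad \mathbb E(\rho_X(Y)-t)_+^2\le24\,\varepsilon t^2 .$$

*Proof.* Any subsum $Y'$ is the average of two matrices distributed as $Y$. Hence $\mathbb P\{\rho_X(Y')>t\}\le2\varepsilon$. In particular, $\rho_X(Y_i)\le t$.

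Let $u>0$. The first partial sum whose seminorm exceeds $u$ has seminorm at most $u+t$. If $\rho_X(Y)>u+2t$, the remaining terms must therefore sum to a matrix of seminorm above $t$. Independence and Lévy's inequality give

$$\mathbb P\{\rho_X(Y)>u+2t\}\le4\varepsilon\,\mathbb P\{\rho_X(Y)>u\}.$$

Iteration yields the tail bound. Integrating it bounds the second moment by $4\varepsilon t^2\sum_{k\ge0}(2k+1)2^{-k}=24\varepsilon t^2$. ∎

**4.2. Random Rotations.** Let $U$ be a uniformly distributed $K\times K$ orthogonal matrix. For a bounded measurable map $\psi$ from the sphere to $\mathbb R^K$ and any unit vector $u$,

$$\mathbb E[\psi(uU)U^T]=a\,u,\qquad\text{where } a=\mathbb E\langle\psi(\theta),\theta\rangle. \tag{4.1}$$

Indeed, the left side is fixed by every orthogonal map that fixes $u$, and its inner product with $u$ equals $a$.

**Lemma 4.2 (Averaging).** *Let $\|\cdot\|_X$ be a seminorm with $\mathbb E\|\theta\|_X=1$. Then $\|x\|_X\le2\sqrt K|x|$. Moreover, if $G$ is a bounded random matrix, which may depend on $U$, then*

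$$\rho\big(\mathbb E[GU^T]\big)\le t+\sqrt3\,\big\|(\rho_X(G)-t)_+\big\|_{L_2}\qquad\text{for each }t\ge0 .$$

*Proof.* Let $b=\max_{|x|=1}\|x\|_X$, and let $g$ be a standard Gaussian vector. The seminorm dominates a linear functional of length $b$, so

$$b\sqrt{2/\pi}\le\mathbb E\|g\|_X=\mathbb E|g|\le\sqrt K .$$

This proves the first claim. The Gaussian Poincaré inequality gives $\operatorname{Var}\|g\|_X\le b^2\le\pi K/2$. Thus $\mathbb E\|\theta\|_X^2=K^{-1}\mathbb E\|g\|_X^2\le3$.

We may assume that $\rho_X(G)$ is almost surely finite. If $H$ is a null matrix, then so is $HU$. Therefore

$$\big\langle\mathbb E[GU^T],H_\Lambda\big\rangle=\mathbb E\langle G,H_\Lambda U\rangle\le\sum_{\omega\notin\Lambda}\mathbb E\Big[\big(t+(\rho_X(G)-t)_+\big)\|h_\omega U\|_X\Big].$$

The variable $\|h_\omega U\|_X$ has mean $|h_\omega|$ and $L_2$ norm at most $\sqrt3|h_\omega|$. Apply the Cauchy–Schwarz inequality. ∎

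Applying the first claim to a multiple of $|x_1|$ shows that a coordinate of $\theta$ has mean absolute value at least $1/(2\sqrt K)$.

**4.3. Linearization.** The next lemma extracts a row seminorm from an arbitrary symmetric relaxation.

**Lemma 4.3.** *Let $F$ be a symmetric relaxation, and let $C$ be supported on $\Lambda\ne\Omega$. Suppose that the restriction of $F$ to $\mathbb R^{\Lambda\times K}$ is differentiable at $C$, with gradient $G$. Put $\lambda_i=\langle g_i,c_i\rangle$. There is a seminorm $\|\cdot\|_X$ with the following properties.*

(a) *If $P$ is a signed permutation of $\Lambda$ and $F$ recovers $PC$, then $\rho_X(PG)\le1$.*

(b) *$\|c_i\|_X\le\lambda_i$ for each $i\in\Lambda$.*

(c) *$|\langle g_i,c_j\rangle|\le\lambda_i+\lambda_j$ for all $i,j\in\Lambda$.*

*Proof.* Choose $\omega\notin\Lambda$, and let $\|x\|_X$ be the directional derivative $F'(C;\mathbf e_\omega x)$. It is sublinear in $x$. By symmetry, it is even, it does not depend on $\omega$, and it is the same at $PC$ as at $C$. The gradient at $PC$ is $PG$. If $F$ recovers $PC$, then every null matrix satisfies

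$$0\le F'(PC;-H)\le-\langle PG,H_\Lambda\rangle+\sum\nolimits_{\omega\notin\Lambda}\|h_\omega\|_X .$$

This proves (a).

Some subgradient $V$ of $F$ at $C$ has $\langle v_\omega,c_i\rangle=\|c_i\|_X$, and necessarily $V_\Lambda=G$. Moving row $i$ to position $\omega$ does not change $F$. The subgradient inequality gives $\|c_i\|_X-\lambda_i\le0$, which is (b).

For $i\ne j$, replace row $i$ by $\pm c_j$ and row $j$ by zero. This does not increase $F$, so $\pm\langle g_i,c_j\rangle-\lambda_i-\lambda_j\le0$. The case $i=j$ of (c) holds because $\lambda_i\ge0$. ∎

**4.4. Thinning.** On a random support, a small excess can be removed by discarding some atoms.

**Lemma 4.4.** *Let $1\le m<m'<N$, and put $q=(m'-m)/(N-m)$. Let $\Lambda'$ be a uniformly random set of size $m'$. The probability that $J_{1,2}$ fails on a $K$-column Gaussian matrix on $m$ random atoms is at most*

$$64\,q^{-3}\ \mathbb E\min\{1,\operatorname{exc}_K(\Lambda')^2\}.$$

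*Proof.* Draw a direction matrix $\Theta'$ on $\Lambda'$. Let $\Lambda$ be a uniform $m$-subset of $\Lambda'$, and set $\Theta=\Theta'_\Lambda$. Let $\bar\rho$ be the conditional expectation, given $(\Lambda,\Lambda',\Theta)$, of the ratio of $\Theta'$ relative to $\Lambda'$.

Let $\mathcal A$ be the event that $\operatorname{exc}_K(\Lambda')<\infty$ and $\bar\rho\le1+q/4$. The inequalities of Jensen and Chebyshev give

$$\mathbb P(\mathcal A^c)\le16\,q^{-2}\,\mathbb E\min\{1,\operatorname{exc}_K(\Lambda')^2\}.$$

By Markov's inequality, it suffices to prove recovery whenever $\mathbb P(\mathcal A^c\mid\Lambda,\Theta)\le q/4$.

Fix such a pair $(\Lambda,\Theta)$. The atoms in $\Lambda$ are independent, by Lemma 3.1(b) applied to a superset. The rows of $\Theta'$ outside $\Lambda$ have mean zero. Hence, on $\mathcal A$, every null matrix satisfies

$$\langle\Theta,H_\Lambda\rangle\le(1+q/4)\sum\nolimits_{\omega\notin\Lambda'}|h_\omega| .$$

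Each $\omega\notin\Lambda$ lies outside $\Lambda'$ with conditional probability $1-q$. Multiply by the indicator of $\mathcal A$ and take conditional expectations to obtain

$$\rho(\Theta)\le\frac{(1+q/4)(1-q)}{1-q/4}\le1-\frac q2 .$$

Lemma 3.1(c) completes the proof. ∎

## 5. A Fixed Set of Atoms

In this section, the dictionary and the set $\Lambda$ are arbitrary and deterministic.

**5.1. Sums of Row Norms.**

**Theorem 5.1.** *Let $L\le K$, and let $\|\cdot\|_X$ be a norm on $\mathbb R^L$. If $J_X$ fails on an $L$-column Gaussian matrix on $\Lambda$ with probability at most $\varepsilon\le1/8$, then*

$$\operatorname{exc}_K(\Lambda)^2\le72\,\varepsilon .$$

*In addition, $\operatorname{exc}_K(\Lambda)\le\sqrt3\operatorname{exc}_L(\Lambda)$ holds without any hypothesis on recovery.*

*Proof.* Regard the norm as a seminorm on $\mathbb R^K$ that reads the first $L$ coordinates. Scale it so that $\mathbb E\|\theta\|_X=1$. Its gradient $\psi$ exists almost everywhere, is odd and homogeneous of degree zero, and satisfies

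$$\langle\psi(x),x\rangle=\|x\|_X,\qquad|\langle\psi(x),y\rangle|\le\|y\|_X .$$

Let $G$ have rows $g_i=\psi(\theta_iU)$, with $U$ independent of $\Theta$. By (4.1), $\mathbb E[GU^T\mid\Theta]=\Theta$. Lemma 4.2 yields

$$(\rho(\Theta)-t)_+^2\le3\,\mathbb E\big[(\rho_X(G)-t)_+^2\,\big|\,\Theta\big]\qquad(t\ge0). \tag{5.1}$$

The first $L$ columns of $G$ are distributed as the gradient of $J_X$, restricted to $\Lambda$, at a Gaussian matrix. The other columns vanish. Taking the Euclidean norm and $t=1$ proves the second claim.

Recovery by $J_X$ makes all directional derivatives along null matrices nonnegative. Therefore $\mathbb P\{\rho_X(G)>1\}\le\varepsilon$. The summands $\mathbf e_ig_i$ of $G$ are independent and symmetric. Moreover, $\rho_X(\mathbf e_ig_i)$ equals the nonrandom one-column ratio $\rho(\mathbf e_i)$. To see this, test (3.1) on the null vector $Hg_i^T$ for one inequality and on the null matrices $h\,\theta_iU$, with $\Phi h=0$, for the other. Lemma 4.1 and (5.1) now give the first claim. ∎

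**5.2. General Relaxations.** The next theorem is the main technical result.

**Theorem 5.2.** *For each $K$ and each $\eta\in(0,1]$, there are $\varepsilon>0$ and $m_0$, depending only on $K$ and $\eta$, with the following property. Let $\Phi$ be any dictionary, and let $m_0\le|\Lambda|<N$. If some symmetric relaxation recovers a $K$-column Gaussian matrix on $\Lambda$ with probability at least $1-\varepsilon$, then $\operatorname{exc}_K(\Lambda)\le\eta$.*

The seminorm in Lemma 4.3 can vary with $C$ in an uncontrolled way, so we cannot simply average over the matrices $CU$. Instead, we freeze one matrix $C$ and imitate each rotation by rearranging its rows.

*Proof.* Write $m=|\Lambda|$, and set

$$\beta=\frac{\eta}{60K^{3/2}},\quad\delta=\frac\beta2,\quad R=\sqrt{\frac{2K}\beta},\quad A=\frac{4\sqrt K R}\delta,\quad\tau=\frac\beta A,\quad\varepsilon=\frac{\tau^4}4 .$$

Partition the sphere, up to a null set, into cells $\pm Q_1,\dots,\pm Q_n$ of positive measure and diameter at most $\tau$. Let $p_\ell$ be the measure of $Q_\ell\cup-Q_\ell$. Call $m$ unit vectors *balanced* if, for each $\ell$, the number in $Q_\ell\cup-Q_\ell$ lies between $(1-\tau)p_\ell m$ and $(1+\tau)p_\ell m$. Take $m_0$ so large that $m$ independent uniform vectors are unbalanced with probability at most $\tau^2$.

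*Step 1: Freezing a matrix.* After increasing $m_0$, we can fix a matrix $C$ with nonzero rows on $\Lambda$ such that:

1. $F$ fails on $PC$ for at most a fraction $2\varepsilon$ of the signed permutations $P$ of $\Lambda$.
2. The directions $\hat c_i=c_i/|c_i|$ lie in the cells and are balanced. At most $\beta m$ rows have $|c_i|>R$.
3. For each unit vector $u$, fewer than $\beta m$ rows have $|\langle c_i,u\rangle|\le\delta$.
4. The restriction of $F$ to $\mathbb R^{\Lambda\times K}$ is differentiable at $C$.
5. For each nonempty $T\subset\Lambda$, the point $t=1$ is not the largest minimizer of $t\mapsto F(C_{\Lambda\setminus T}+tC_T)$.

Indeed, a Gaussian matrix has Property 1 with probability at least $1/2$. Properties 2 and 3 hold with probability tending to one as $m$ grows, by the law of large numbers and its uniform version for slabs. Property 4 holds almost surely. So does Property 5: given $C_{\Lambda\setminus T}$ and the direction of $C_T$, at most one length of $C_T$ violates it.

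All five properties are invariant under signed permutations. We may thus assume that each $\hat c_i$ lies in one of $Q_1,\dots,Q_n$. Take $G$, $\lambda_i$ and $\|\cdot\|_X$ from Lemma 4.3.

For a permutation $\pi$ of $\Lambda$, let $C_{\pi,\sigma}$ have rows $\sigma_ic_{\pi(i)}$, and use the same notation for other matrices. Call $\pi$ *good* if $F$ fails on $C_{\pi,\sigma}$ with probability at most $\tau^2/2$ over $\sigma$. By Property 1, a uniform permutation is bad with probability at most $\tau^2$. For good $\pi$, Lemmas 4.1 and 4.3(a) give

$$\rho_X(\mathbf e_ig_{\pi(i)})\le1\quad(i\in\Lambda),\qquad\mathbb E_\sigma\big(\rho_X(G_{\pi,\sigma})-1\big)_+^2\le12\tau^2. \tag{5.2}$$

*Step 2: The zero seminorm.* Suppose that $\|\cdot\|_X$ vanishes identically. For this step only, rearrange $C$ so that the identity is good and $F$ recovers $C$. Let $T=\{i:g_i=0\}$. By (5.2), every null vector vanishes on $\Lambda\setminus T$. If $T$ is empty, then $\rho\equiv0$, and we are done.

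Otherwise, $t=1$ minimizes the function in Property 5, so some $t_1>1$ does as well. Fix $j\in T$. The convex set

$$\{B:\ F(C_{\Lambda\setminus T}+B)\le F(C)\}$$

contains $t_1C_T$. By symmetry, it also contains $\pm\mathbf e_\omega c_j$ for each $\omega\notin\Lambda\setminus T$. Hence, for each null vector $h$, it contains $C_T+s\,hc_j$ when $s>0$ is small. Uniqueness of the minimizer forces $h=0$. Again $\rho\equiv0$.

From now on the seminorm is nonzero, and we scale $F$ so that $\mathbb E\|\theta\|_X=1$.

*Step 3: Truncating the gradient.* Call $i$ *regular* if $|c_i|\le R$ and at least $\beta m$ indices $j$ satisfy $\lambda_j\le\lambda_i$. At most $2\beta m$ indices are irregular. If $i$ is regular, Property 3 provides one of these $j$ with $|\langle g_i,c_j\rangle|\ge\delta|g_i|$. Lemma 4.3(c) then gives $\delta|g_i|\le2\lambda_i$.

Define $y_i=(\|c_i\|_X/\lambda_i)\,g_i$ when $i$ is regular and $\lambda_i>0$, and set $y_i=0$ otherwise. Lemmas 4.2 and 4.3(b) show that

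$$|y_i|\le A\ \text{ for all }i,\qquad\langle y_i,\hat c_i\rangle=\|\hat c_i\|_X\ \text{ for regular }i .$$

Each $y_i$ is a multiple of $g_i$ by a number in $[0,1]$. Let $Y$ have rows $y_i$. Contraction and (5.2) give

$$\mathbb E_\sigma\big(\rho_X(Y_{\pi,\sigma})-1\big)_+^2\le12\tau^2\qquad\text{for good }\pi. \tag{5.3}$$

We also need to know that the excess is finite. The kernel of the seminorm lies in a hyperplane, so Property 3 shows that at most $3\beta m$ of the $y_j$ vanish. Since $3\beta+\tau^2<1$, each $i$ admits a good $\pi$ with $g_{\pi(i)}\ne0$. By (5.2), a null vector supported on $\Lambda$ vanishes at $i$. Thus the atoms in $\Lambda$ are independent, and $x:=\operatorname{exc}_K(\Lambda)<\infty$.

*Step 4: A vector field on the sphere.* Let $\bar y_\ell$ be the average of $y_i$ over the rows with $\hat c_i\in Q_\ell$. Define $\psi=\pm\bar y_\ell$ on $\pm Q_\ell$. Suppose that $u$ and $\hat c_i$ both lie in $Q_\ell$. If $i$ is regular, then

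$$\langle y_i,u\rangle\ge\|\hat c_i\|_X-A\tau\ge\|u\|_X-2\beta .$$

If $i$ is irregular, then $\langle y_i,u\rangle=0\ge\|u\|_X-2\sqrt K$. By balance, each row receives weight at most $2/m$ when we integrate $\langle\psi(u),u\rangle$ over the sphere. The irregular rows therefore have total weight at most $4\beta$, and

$$a:=\mathbb E\langle\psi(\theta),\theta\rangle\ge1-10\sqrt K\beta>0. \tag{5.4}$$

*Step 5: Imitating a rotation.* Draw a fresh direction matrix $\Theta$ and an independent rotation $U$. Define signs and labels by $\theta_iU\in\sigma_iQ_{\ell_i}$. The labels are independent and identically distributed. The signs are uniform and independent of the labels.

Say that a permutation $\pi$ *matches* $i$ if $\hat c_{\pi(i)}\in Q_{\ell_i}$. Using only the labels and fresh randomness, choose $\pi$ uniformly among the permutations with the most matches. Since the labels are exchangeable, $\pi$ is a uniform permutation. It is independent of $\sigma$.

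In each cell, the number of matches is the smaller of the number of labels and the number of frozen rows. When $\Theta U$ is balanced, each $i$ is therefore matched with conditional probability at least $(1-\tau)/(1+\tau)\ge1-2\tau$. Given that $i$ is matched, $\pi(i)$ is uniform among the frozen rows of its cell. In that case, $\sigma_iy_{\pi(i)}$ has conditional mean $\psi(\theta_iU)$.

Define

$$\bar Y=\mathbb E\big[\mathbf 1_{\{\pi\text{ good}\}}\,Y_{\pi,\sigma}U^T\,\big|\,\Theta\big],\qquad Z=\bar Y-a\Theta .$$

Apply Lemma 4.2 conditionally on $\Theta$, and then use (5.3). This gives

$$\big\|(\rho(\bar Y)-1)_+\big\|_{L_2}\le6\tau\le6\beta. \tag{5.5}$$

By (4.1) and the matching probabilities, every row of $Z$ has length at most

$$r(\Theta)=A\Big(4\tau+2\,\mathbb P\{\Theta U\text{ unbalanced}\mid\Theta\}+\mathbb P\{\pi\text{ bad}\mid\Theta\}\Big).$$

Both conditional probabilities lie in $[0,1]$ and have mean at most $\tau^2$. Hence $\|r\|_{L_2}\le7A\tau=7\beta$.

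*Step 6: Absorbing the error.* Negating one row of $\Theta$ changes none of the labels. It therefore negates the same row of $Z$, while the other rows and $r$ stay fixed. Condition on the rows of $\Theta$ up to sign, and apply contraction to each column of $Z$. With Lemma 3.1(a), this yields

$$\|\rho(Z)\|_{L_2}\le K\,\|r\|_{L_2}\,\|\rho(\sigma)\|_{L_2}.$$

The conditional mean of a column of $\Theta$, given its signs, is the sign vector multiplied by at least $1/(2\sqrt K)$. Jensen's inequality and Lemma 3.1(a) give

$$\|\rho(\sigma)\|_{L_2}\le2\sqrt K\,\|\rho(\Theta)\|_{L_2}\le2\sqrt K(1+x).$$

Consequently, $\|\rho(Z)\|_{L_2}\le14K^{3/2}\beta(1+x)$.

Finally, $a\Theta=\bar Y-Z$ implies

$$\rho(\Theta)\le\rho(\bar Y)+\rho(Z)+(1-a)_+\,\rho(\Theta).$$

Insert (5.4) and (5.5) to reach

$$x\le6\beta+\big(14K^{3/2}+10\sqrt K\big)\beta\,(1+x)\le\frac\eta2(1+x).$$

Since $x$ is finite and $\eta\le1$, we conclude that $x\le\eta$. ∎

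**5.3. Comparison with Simple Sparse Recovery.** For one signal, $\rho(\sigma)$ governs $\ell_1$ minimization on the sign pattern $\sigma$. Additional signals amplify any margin that is present often enough.

**Theorem 5.3.** *There is an absolute constant $c>0$ with the following property. Let $\gamma\in(0,1)$, and suppose that $\mathbb P\{\rho(\sigma)>1-\gamma\}\le\varepsilon\le1/8$. Then $J_{1,2}$ fails on a $K$-column Gaussian matrix on $\Lambda$ with probability at most*

$$\exp\big(-K(c\gamma^2-5\varepsilon)\big).$$

*Proof.* Put $\xi(\sigma)=(\rho(\sigma)-1+\gamma)_+^2$. Lemma 4.1 shows that $\|\rho(\sigma)\|_{L_2}\le3$, so the atoms in $\Lambda$ are independent. It also shows that $\mathbb P\{\xi>4\}\le4\varepsilon^2$. The subgaussian bound provides an absolute $b\in(0,1/8]$ with $\mathbb Ee^{2b\xi}\le2$. Split according to whether $\xi=0$, $0<\xi\le4$ or $\xi>4$, and use Cauchy–Schwarz on the last event:

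$$\mathbb Ee^{b\xi}\le1+e^{1/2}\varepsilon+2\sqrt2\,\varepsilon\le e^{5\varepsilon}.$$

Let $\sigma^{(1)},\dots,\sigma^{(K)}$ be the sign patterns of the columns of $\Theta U$. They are independent uniform sign vectors, and they share one conditional law given $\Theta$. Apply (5.1) with $L=1$ and $t=1-\gamma$. If $\rho(\Theta)\ge1$, then

$$\Psi:=\mathbb E\Big[\sum\nolimits_k\xi(\sigma^{(k)})\,\Big|\,\Theta\Big]\ge K\gamma^2/3 .$$

Jensen's inequality gives $\mathbb Ee^{b\Psi}\le e^{5\varepsilon K}$. Markov's inequality finishes the proof, with $c=b/3$. ∎

**5.4. Examples.** The first example shows that Theorems 5.1 and 5.2 cannot promise exact recovery on the same support.

**Example 5.4 (A second signal can hurt).** Let $m\ge4$ be even, and call $\sigma$ *neutral* if its entries sum to zero. Fix an $m\times2$ matrix $\Theta$ with pairwise nonparallel unit rows. As $u$ turns through a half circle, $\operatorname{sgn}(\Theta u)$ changes one entry at a time and ends at its negative. It must therefore pass through a neutral vector.

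The corresponding point $\sum\sigma_i\theta_i$ is a vertex of the polygon $\sum_i[-\theta_i,\theta_i]$, and no other sign vector produces that vertex. This polygon has perimeter $4m$. Hence the points produced by non-neutral vectors lie in the interior of a centrally symmetric polygon of smaller perimeter. Write the latter as $\sum_\omega[-h_\omega,h_\omega]$, so that $\sum_\omega|h_\omega|<m$.

Introduce one new index for each $h_\omega$, and stack these rows below $\Theta$ to form a matrix $H$. If $H$ is a null matrix, then $\rho>1$ in a neighborhood of $\Theta$. Repeat the construction, with new indices each time, for finitely many $\Theta$ whose neighborhoods cover probability $0.99$. Choose a dictionary whose null space is spanned by the columns of these matrices $H$.

The first $m$ atoms are independent, because the vectors $h_\omega$ of each polygon span the plane. The polygon inclusions give $\rho(\sigma)<1$ for every non-neutral $\sigma$. Thus $\ell_1$ minimization recovers one signal with probability at least $1-m^{-1/2}$. Yet $J_{1,2}$ recovers two signals with probability at most $0.01$.

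**Example 5.5 ($m_0$ must depend on $K$).** Fix $m\ge2$. Let $\Phi=[\,I\ \ w\,]$, where each entry of $w\in\mathbb R^m$ equals $1.1/\sqrt m$, and let $\Lambda$ list the first $m$ atoms. As $K\to\infty$, we have $\rho(\Theta)=|w^T\Theta|\to1.1$ in probability.

Put $W=\Phi^T$. For each $m$-set $T\ne\Lambda$, the nuclear norm of $W_T$ is

$$m-2+\big(2.21+2.2/\sqrt m\big)^{1/2}<m .$$

So the Schatten norms satisfy $\|W_T\|_{S_r}<\|W_\Lambda\|_{S_r}$ for some $r>1$. Let $F$ be the dual of the norm $\max_{|T|=m}\|V_T\|_{S_r}$. It is a symmetric relaxation.

Let $G$ maximize $\langle G,C_\Lambda\rangle$ subject to $\|G\|_{S_r}=1$. As $K\to\infty$, the matrix $GG^T$ tends to a multiple of the identity. With probability tending to one, $V=WG$ then has $\|V_T\|_{S_r}<1$ for all $T\ne\Lambda$. Thus $V$ is a subgradient of $F$ at $C$, and it remains one when its last row is slightly perturbed. It is orthogonal to all null matrices, and each nonzero null matrix has a nonzero last row. Hence $F$ recovers $C$ with probability tending to one, although the excess tends to $0.1$.

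The coefficient model matters too. The norm $J_{1,\infty}$ was proposed in [Tro06] for rows that are spread evenly over the signals. For such rows, it takes over the role of $J_{1,2}$ among sums of row norms.

**Proposition 5.6.** *Let each row of $C$ in $\Lambda$ be a fixed positive multiple of an independent uniform vector from $\{\pm1\}^K$. For every dictionary and every norm $\|\cdot\|_X$,*

$$\mathbb P\{J_{1,\infty}\text{ fails}\}\le2^{K-1}\,\mathbb P\{J_X\text{ fails}\}.$$

*Proof.* Outside an event of the stated probability, $J_X$ recovers $CD$ for every diagonal sign matrix $D$. Then the average $\bar J(B)=\mathbb E_DJ_X(BD)$ recovers $C$. Its row norm takes a single value $M$ on $\{\pm1\}^K$. Hence $\bar J\le MJ_{1,\infty}$, with equality at $C$, and $J_{1,\infty}$ recovers $C$ as well. ∎

## 6. A Random Set of Atoms

**6.1. Performance of the Relaxation.** Thinning converts the results of Section 5 into statements about exact recovery.

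**Theorem 6.1.**

(a) *Let $\Phi$ be any dictionary, let $L\le K$, and let $1\le m<m'<N$. Suppose that a sum of row norms fails with probability $\varepsilon$ on an $L$-column Gaussian matrix on $m'$ random atoms. Then $J_{1,2}$ fails on a $K$-column Gaussian matrix on $m$ random atoms with probability at most*

$$4608\Big(\frac{N-m}{m'-m}\Big)^3\varepsilon .$$

(b) *Fix $L$ and $0<p<p'<1$. For a sequence $N\to\infty$, let $\Phi_N$ be any dictionary and $F_N$ any symmetric relaxation for $L$ signals. Suppose that $F_N$ recovers a Gaussian matrix on $\lfloor p'N\rfloor$ random atoms with probability tending to one. Then, for any $K=K_N\ge L$, the norm $J_{1,2}$ recovers a $K$-column Gaussian matrix on $\lfloor pN\rfloor$ random atoms with probability tending to one.*

*Proof.* Let $\varepsilon(\Lambda')$ be the conditional failure probability of the competing relaxation on the support $\Lambda'$.

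In case (a), Theorem 5.1 gives $\min\{1,\operatorname{exc}_K(\Lambda')^2\}\le72\,\varepsilon(\Lambda')$. This bound is trivial when $\varepsilon(\Lambda')>1/8$. Apply Lemma 4.4.

In case (b), $\varepsilon(\Lambda')\to0$ in probability. By Theorem 5.2, $\operatorname{exc}_L(\Lambda')\to0$ in probability. By Theorem 5.1, the same holds for $\operatorname{exc}_K(\Lambda')$. Apply Lemma 4.4, in which $q\to(p'-p)/(1-p)>0$. ∎

For a given sequence of dictionaries, define the *threshold* $p_\star(F,K)$ as the supremum of the densities at which $F$ recovers $K$ signals with probability tending to one. Set it to zero if there are no such densities. For each fixed $K$ and every sequence of symmetric relaxations, the theorem says that

$$p_\star(F,K)\ \le\ p_\star(J_{1,2},K)\ \le\ p_\star(J_{1,2},K+1).$$

The result extends at once to rows with a known invertible covariance $\Sigma$. The class of symmetric relaxations is closed under the substitution $B\mapsto B\Sigma^{1/2}$, so $J_{1,2}(B\Sigma^{-1/2})$ has the best threshold.

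**6.2. A Limit for All Dictionaries.** We may now bound all these relaxations by studying one of them.

**Theorem 6.2.**

(a) *Let $\Phi$ be any $d\times N$ dictionary. Suppose that a sum of row norms, for any number of signals, fails with probability $\varepsilon<17^{-2}$ on a Gaussian matrix on $m$ random atoms. Then*

$$d\ \ge\ m-1+(1-17\sqrt\varepsilon)\,\frac{m(N-m+1)}N .$$

(b) *Fix $K$, and let $m\to\infty$ with $m<N$. If symmetric relaxations recover a $K$-column Gaussian matrix on $m$ random atoms with probability tending to one, then*

$$d\ \ge\ (1-o(1))\Big(2m-\frac{m^2}N\Big).$$

*Proof.* Recovery depends only on the null space. We may therefore assume that $\Phi\Phi^T=I$, reducing $d$ if necessary.

Suppose that $\Lambda$ has finite excess. By (3.1) and the Hahn–Banach theorem, there is a matrix $V$, orthogonal to all null matrices, with $V_\Lambda=\Theta$ and $|v_\omega|\le\rho(\Theta)$ outside $\Lambda$. Write $V=\Phi^TM$. Since $\Phi_\Lambda^TM=\Theta$,

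$$\operatorname{tr}\big[\Theta^T(\Phi_\Lambda^T\Phi_\Lambda)^{-1}\Theta\big]\le\|M\|_{\rm F}^2=\|V\|_{\rm F}^2\le m+(N-m)\rho(\Theta)^2 .$$

Take expectations, using $\mathbb E\,\Theta\Theta^T=I$:

$$\operatorname{tr}(\Phi_\Lambda^T\Phi_\Lambda)^{-1}\le N\big(1+\operatorname{exc}_K(\Lambda)\big)^2 .$$

Let $D_i$ be the squared distance from $\varphi_i$ to the span of the other atoms in $\Lambda$. The trace equals $\sum_i1/D_i$, so Cauchy–Schwarz gives

$$\frac1m\sum_{i\in\Lambda}D_i\ge\frac mN\big(1+\operatorname{exc}_K(\Lambda)\big)^{-2}. \tag{6.1}$$

On the other hand, fix $m-1$ independent atoms. Because $\Phi\Phi^T=I$, the squared distances from all atoms to their span add up to $d-m+1$. Generate $\Lambda$ by drawing $m-1$ atoms and then one more, and average (6.1) over the independent sets $\Lambda$. We obtain

$$\frac{d-m+1}{N-m+1}\ \ge\ \frac mN\ \mathbb E\big(1+\operatorname{exc}_K(\Lambda)\big)^{-2}, \tag{6.2}$$

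provided that the right side is positive.

In case (a), let $\varepsilon(\Lambda)$ be the conditional failure probability. Theorem 5.1 and the inequality $(1+x)^{-2}\ge1-2x$ give

$$(1+\operatorname{exc}_K(\Lambda))^{-2}\ge1-17\sqrt{\varepsilon(\Lambda)} .$$

This is trivial when $\varepsilon(\Lambda)>1/8$. By Jensen's inequality, the expectation in (6.2) is at least $1-17\sqrt\varepsilon$. In case (b), Theorem 5.2 shows that this expectation tends to one. ∎

In particular, if $d/N\to\alpha<1$, then every threshold in Section 6.1 is at most $1-\sqrt{1-\alpha}$.

**6.3. Example: Gaussian Dictionaries.** The last bound cannot be lowered. The curve $2p-p^2$ is familiar for Gaussian measurements [DJM13, DD25], and we include a short proof of attainment for completeness.

**Proposition 6.3.** *Fix $p\in(0,1)$ and $2p-p^2<\alpha<1$. Let $\Phi$ have $d=\lfloor\alpha N\rfloor$ rows and independent standard normal entries. For every sufficiently large fixed $K$, the norm $J_{1,2}$ recovers a Gaussian matrix on $m=\lfloor pN\rfloor$ random atoms with probability tending to one.*

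*Proof.* Fix $\Lambda$, and put $n=N-m$. A prime denotes the rows outside $\Lambda$. All limits are in probability.

Let $\Pi$ be the orthogonal projector onto the row space of $\Phi$. The matrix $V=\Pi_{\Omega\Lambda}\Pi_{\Lambda\Lambda}^{-1}\Theta$ is orthogonal to all null matrices. It satisfies $V_\Lambda=\Theta$ and $V^TV=\Theta^T\Pi_{\Lambda\Lambda}^{-1}\Theta$.

For a fixed unit vector $u$, rotation invariance shows that $u^T\Pi_{\Lambda\Lambda}^{-1}u$ is distributed as a diagonal entry of $\Pi_{\Lambda\Lambda}^{-1}$. The reciprocal of that entry is the squared length of the projection of a unit vector onto a uniform $(d-m+1)$-dimensional subspace of $\mathbb R^{n+1}$. It tends to $(\alpha-p)/(1-p)$. Since $\Theta^T\Theta/m\to I/K$, polarization gives

$$\frac{V'^TV'}n\to\frac{r^2}K\,I,\qquad\text{where } r^2=\frac{p(1-\alpha)}{(1-p)(\alpha-p)}<1 .$$

The law of $V'$ is invariant under left rotations. We may therefore realize it as $\Gamma\,(rK^{-1/2}I+o(1))$, where $\Gamma$ is a standard Gaussian $n\times K$ matrix. With $g$ standard Gaussian in $\mathbb R^K$,

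$$\frac1n\sum_{\omega\notin\Lambda}(|v_\omega|-r)_+^2\to r^2\,\mathbb E\big(|g|/\sqrt K-1\big)_+^2\le\frac{2r^2}K .$$

Kashin's theorem [Kas77] states that, for each $b<1$, there is a constant $A$ such that a uniform subspace of $\mathbb R^n$ of dimension at most $bn$ satisfies $\sqrt n\,|h|\le A\|h\|_1$ throughout, with probability tending to one. It applies to the vectors $h'$ with $\Phi h=0$, which form a uniform subspace of dimension $N-d$. Applying it to each column and using Minkowski's inequality, we find that $\sqrt n\,\|H'\|_{\rm F}\le A\sum_{\omega\notin\Lambda}|h_\omega|$ for every null matrix. Hence

$$\langle\Theta,H_\Lambda\rangle=-\langle V',H'\rangle\le\big(r+Ar\sqrt{2/K}+o(1)\big)\sum_{\omega\notin\Lambda}|h_\omega| .$$

For large $K$, the factor is less than one. Apply Lemma 3.1(c). ∎

## 7. Comparison with Previous Work

The worst-case comparison is well understood for sums of row norms. Van den Berg and Friedlander [BF10] showed that if such a relaxation recovers every matrix on a support, then $\ell_1$ minimization recovers every vector on it. They also gave instances on which each of $J_{1,1}$ and $J_{1,2}$ beats the other. Foucart and Gribonval [FG10] and Lai and Liu [LL11] proved the converse implication for Euclidean rows by averaging over directions. Lemma 4.2 builds on their device. Those arguments require success on every sign pattern, so they do not apply between the worst-case and typical-case thresholds.

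Eldar and Rauhut [ER10] proved that the failure probability of $J_{1,2}$ decays like $Ne^{-cK}$ when $\max_{\omega\notin\Lambda}|\Phi_\Lambda^\dagger\varphi_\omega|$ is bounded away from one from below. Theorem 5.3 starts instead from the actual behavior of $\ell_1$ minimization, and it has no factor $N$.

Sharp comparisons are available for Gaussian designs. See [NW11] for $J_{1,\infty}$ and [OWJ11] for $J_{1,2}$. Recent general tools for convex problems with matrix variables [AMS25, CGMT26] also rely on Gaussian data. Celentano and Montanari [CM22] established limits on convex penalties for one signal and Gaussian designs. The idea that a symmetric penalty acts like a separable one appears in [Cel21] for Gaussian denoising, and Lemma 4.3 is in the same spirit. Traonmilin, Gribonval and Vaiter [TGV24] study optimal regularizers through criteria for uniform recovery. We know of no earlier result that identifies a best relaxation for typical jointly sparse signals on each dictionary.

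The curve $2p-p^2$ arises as the large-block limit of block soft thresholding [DJM13]. Dey and Donoho [DD25] identify it, through experiments and message passing, as the limit of $J_{1,2}$ with a shared Gaussian matrix. Theorem 6.2 shows that, for a fixed number of signals, it persists when both the dictionary and the symmetric relaxation are optimized. Nonconvex methods can pass it [DE12, DD25]. The inverse trace in our proof has been studied for random subframes in [HZG17], and a related leave-one-out bound appears in [Mou22].

Several problems remain. We have not compared estimation errors under noise or treated complex signals. Theorem 6.2 excludes near-certain recovery, but it does not show that the probability of recovery tends to zero. Example 5.5 shows that Theorem 5.2 needs some restriction on $K$ in terms of $m$, and the correct one is unknown. We also do not know the best dictionary for a given finite number of signals.

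## References

[AMS25] K. Asgari, A. Montanari, and B. Saeed. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953, 2025.

[BF10] E. van den Berg and M. P. Friedlander. Theoretical and empirical results for recovery from multiple measurements. *IEEE Trans. Inform. Theory*, 56(5), 2010.

[Cel21] M. Celentano. Approximate separability of symmetrically penalized least squares in high dimensions: characterization and consequences. *Inf. Inference*, 10(3), 2021.

[CGMT26] A convex Gaussian min-max theorem for matrix variables. Preprint, arXiv:2612.44434.

[CM22] M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 50(1), 2022.

[DD25] A. Dey and D. Donoho. Optimal vector compressed sensing using James Stein shrinkage. arXiv:2505.00326, 2025.

[DE12] M. E. Davies and Y. C. Eldar. Rank awareness in joint sparse recovery. *IEEE Trans. Inform. Theory*, 58(2), 2012.

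[DJM13] D. L. Donoho, I. Johnstone, and A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Trans. Inform. Theory*, 59(6), 2013.

[ER10] Y. C. Eldar and H. Rauhut. Average case analysis of multichannel sparse recovery using convex relaxation. *IEEE Trans. Inform. Theory*, 56(1), 2010.

[FG10] S. Foucart and R. Gribonval. Real versus complex null space properties for sparse vector recovery. *C. R. Math. Acad. Sci. Paris*, 348, 2010.

[HZG17] M. Haikin, R. Zamir, and M. Gavish. Random subsets of structured deterministic frames have MANOVA spectra. *Proc. Natl. Acad. Sci.*, 114(26), 2017.

[Kas77] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41(2), 1977.

[LL11] M.-J. Lai and Y. Liu. The null space property for sparse recovery from multiple measurement vectors. *Appl. Comput. Harmon. Anal.*, 30(3), 2011.

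[LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[Mou22] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*, 50(4), 2022.

[NW11] S. N. Negahban and M. J. Wainwright. Simultaneous support recovery in high dimensions: Benefits and perils of block $\ell_1/\ell_\infty$-regularization. *IEEE Trans. Inform. Theory*, 57(6), 2011.

[OWJ11] G. Obozinski, M. J. Wainwright, and M. I. Jordan. Support union recovery in high-dimensional multivariate regression. *Ann. Statist.*, 39(1), 2011.

[TGV24] Y. Traonmilin, R. Gribonval, and S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. *Inf. Inference*, 13(2), 2024.

[Tro06] J. A. Tropp. Algorithms for simultaneous sparse approximation. Part II: Convex relaxation. *Signal Processing*, 86(3), 2006.
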